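# Pareto Stationary Fronts Are Polynomial in the Number of Tasks: Near-Tight Bounds for Multi-Task Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A main goal of multi-task bilevel learning (MTBL) and equality constrained multi-objective optimization (ECMO) is to supply a solution for every trade-off among $S$ tasks. Sweeping a grid of preferences does this at a cost exponential in $S$. We show that the exponential dependence can be removed, and we determine what replaces it.

For smooth nonconvex tasks in any dimension, we compute one set of $S^{O(\epsilon^{-4})}$ points that contains an $\epsilon$-KKT point of every weighted Chebyshev problem, and of every other monotone convex 1-Lipschitz scalarization. The degree $\epsilon^{-4}$ is optimal up to one factor of $\log(1/\epsilon)$. More generally, let complementary slackness have tolerance $\tau\in[\epsilon^2,\epsilon]$. Then the number of points and the number of oracle calls needed to serve all Chebyshev preferences are both
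$$\exp\Big(\widetilde\Theta\big(\min\{S,\ \epsilon^{-2}\tau^{-1}\}\big)\Big).$$
The oracle lower bound holds for randomized algorithms that return an arbitrary map from preferences to solutions, so it also applies to Pareto set learning. For MTBL with a merely convex lower level, polynomial dependence on $S$ holds even without a constraint qualification.

## 1 Introduction

**1) Background and Motivation.** In multi-task bilevel learning, $S$ upper-level losses share one lower-level problem:
$$\min_{x,y}\ F(x,y)=[f_1(x,y),\dots,f_S(x,y)]^\top\quad\text{s.t. } y\in\arg\min_{y'}g(x,y').\tag{MTBL}$$
When $g(x,\cdot)$ is convex, putting $z=(x,y)$ and $h=\nabla_yg$ gives the equivalent problem
$$\min_z F(z)\quad\text{s.t. } h(z)=0.\tag{ECMO}$$
Zhang et al. [1] use this reformulation to dispense with lower-level strong convexity. They measure Pareto stationarity by the KKT residual of a weighted Chebyshev (WC) problem and prove a finite-time rate for each fixed preference. They then propose to explore the whole front by varying the preference.

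That last step comes with no complexity bound, and a grid of preferences has $\epsilon^{-\Omega(S)}$ elements. For *global* Pareto optimality, exponential growth is unavoidable even at constant accuracy, since smooth functions can realize $\binom{S}{\lfloor S/2\rfloor}$ incomparable $0/1$ loss vectors at well-separated points. Gradient methods, however, aim at stationary points. This leads to our question:

> How many solutions, and how many oracle calls, are needed to give *every* preference an approximately stationary solution?

**2) Overview of the Approach and Results.** We count descent trajectories instead of preferences. Suppose that, for every preference, some descent trajectory can be written as a short list of task indices. Then enumerating all short lists serves all preferences. Our contributions are as follows.

- **A polynomial bound.** A search tree that does not depend on the preference has $S^{O(\epsilon^{-4})}$ nodes and serves every monotone convex 1-Lipschitz scalarization (Theorem 1).
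- **A sharper bound for Chebyshev preferences.** With slackness tolerance $\tau$, lists of length $\widetilde O(\epsilon^{-2}\tau^{-1}+\epsilon^{-3})$ suffice (Theorem 2). The proof damps the motion of the KKT multipliers on all time scales, which makes successive gradients cheap to describe.
- **Matching lower bounds.** Both exponents are optimal up to logarithmic factors for $\epsilon^2\le\tau\le\epsilon$ (Theorem 3 and Corollary 1). The bound on the number of points is a property of an explicit instance and holds however the points are computed.
- **Consequences for MTBL.** The results transfer to convex lower levels, and the polynomial bound survives, with a larger degree, when no constraint qualification holds (Corollary 2).

Section 2 reviews earlier work and Section 3 defines the goal. Section 4 gives the algorithms and theorems, Section 5 returns to MTBL, and Section 6 concludes. The proofs for Section 4 are in the appendix.

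## 2 Related Work

**1) MTBL and Pareto front exploration.** The MTBL methods in [2, 3, 4] assume a strongly convex lower level and return one point. The method of [1] allows a convex lower level under a constraint qualification, and it uses $O(S^2\epsilon^{-4})$ iterations per preference to reach residual norm $\epsilon$.

The general approximate Pareto sets of Papadimitriou and Yannakakis [5] have size exponential in $S$. Small solution sets have been studied for restricted goals, such as serving all $\ell_p$ norms [6] or each single objective [7]. Pareto set learning [8, 9] trains a model that maps preferences to solutions. We know of no earlier bound polynomial in $S$ for all preferences over smooth nonconvex tasks, and of no matching lower bound.

**2) Sparsification and multiscale methods.** Enumerating sparse combinations is a classical way to obtain approximation schemes [10, 11]. We use Novikoff's perceptron argument [12] and Maurey's sampling lemma [13]. The exponent in Theorem 1 mirrors the $\epsilon^{-4}$ rate of subgradient methods for weakly convex functions [14].

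The gradient estimator in Theorem 2 is a binary-tree form [16] of recursive variance reduction [15]. Regularizing toward dyadically spaced past iterates is an idea of Karmarkar, O'Carroll and Sidford [17] for matrix games. We adapt it to a nonconvex problem by building the regularizers into a descent potential. Multi-stage hard instances are standard in nonconvex lower bounds [18]. Ours must also force every stationary point to record the choices made at all stages.

## 3 ECMO: Stationarity for All Preferences

### 3.1 Scalarizations and the KKT Metric

A *scalarization* is a convex function $\varphi:\mathbb R^S\to\mathbb R$ that is nondecreasing in each coordinate and 1-Lipschitz for $\|\cdot\|_\infty$. Examples include weighted averages, softmax and conditional value at risk. The *WC scalarizations* are
$$\varphi_{\lambda,b}(a)=\max_s(\lambda_sa_s-b_s),\qquad\lambda\in[0,1]^S,\ b\in\mathbb R^S.$$
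We write $\omega\in\partial_\tau\varphi(a)$ if $\varphi(a')\ge\varphi(a)+\langle\omega,a'-a\rangle-\tau$ for all $a'$. Jacobians are denoted by $DF$ and $Dh$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1 (Stationarity).** A point $z$ is *$(\epsilon,\tau)$-stationary for $\varphi$* if there are $\omega\in\partial_\tau\varphi(F(z))$ and $\nu$ such that
$$\|DF(z)^\top\omega+Dh(z)^\top\nu\|\le\epsilon,\qquad\|h(z)\|\le\epsilon.$$

For a WC scalarization, let $\mathrm{gap}_s=\varphi_{\lambda,b}(F(z))-(\lambda_sf_s(z)-b_s)$. By linear programming duality, the condition on $\omega$ says that $\omega=\lambda\odot\pi$ for a probability vector $\pi$ with
$$\textstyle\sum_s\pi_s\,\mathrm{gap}_s\le\tau.\tag{1}$$
Thus $\tau$ is the tolerance for complementary slackness. Since $\min\{\pi_s,\mathrm{gap}_s\}^2\le\pi_s\,\mathrm{gap}_s$, the residual $\mathcal K$ of [1] then satisfies $\|\mathcal K\|^2\le2\epsilon^2+\tau$. By an *$\epsilon$-KKT point* we mean the case $\tau=\epsilon^2$.

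Our upper bounds include the simplex preferences of [1]. Our lower bound uses $\|\lambda\|_\infty=1$. This is the meaningful normalization for large $S$, because dividing $\lambda$ by $\|\lambda\|_1$ can shrink all gradients by a factor $S$ without changing the exact solutions.

### 3.2 Covers of the Pareto Stationary Front

**Definition 2 (Cover).** A finite set is an *$(\epsilon,\tau)$-cover* for a class of scalarizations if it contains an $(\epsilon,\tau)$-stationary point for each member of the class.

An *oracle call* at $z$ returns $F(z)$, $DF(z)$, $h(z)$ and $Dh(z)$.

**Assumption 1 (Smoothness).** Each $f_s$ is $G$-Lipschitz and has an $L$-Lipschitz gradient, and $Dh$ is $L_h$-Lipschitz with $L_h>0$. We are given $z_0$ with $h(z_0)=0$ and $f_s(z_0)-\inf f_s\le\Delta$ for all $s$.

**Assumption 2 (Regularity).** Whenever $\|h(z)\|\le\sigma^2/L_h$, the matrix $Dh(z)$ has full row rank and smallest singular value at least $\sigma>0$.

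The analysis in [1] uses this singular value bound at every $z$. We remove it in Section 5. Throughout, $S\ge2$, $0<\epsilon\le G$, and
$$\bar L=2L+4GL_h/\sigma.$$
Without constraints we take $\bar L=2L$. By monotonicity and the Lipschitz property, every scalarization satisfies
$$\varphi(F(z))\ge\varphi(F(z_0))-\Delta\quad\text{for all }z.\tag{2}$$

## 4 Algorithm Design and Complexity for the ECMO Problem

### 4.1 Two Enumeration Algorithms

Both algorithms take short, nearly feasible steps. Fix a radius $0<\rho\le G/\bar L$ and let
$$\mathcal Z=\{z:\|h(z)\|\le\min(\epsilon,L_h\rho^2)\}.$$
For $z\in\mathcal Z$, let $P(z)$ be the orthogonal projector onto $\ker Dh(z)$, and put $A(z)=DF(z)P(z)$. The rows of $A(z)$ have norm at most $G$.

For $\|d\|\le\rho$, define $z\oplus d$ by starting at $z+P(z)d$ and applying Newton steps $z'\leftarrow z'-Dh(z')^+h(z')$ until the point lies in $\mathcal Z$. Without constraints, $z\oplus d=z+d$.

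**Lemma 1 (Feasible steps).** Under Assumptions 1 and 2, computing $z\oplus d$ takes $O(\log(2+L_h\rho^2/\epsilon))$ oracle calls, and $\|z\oplus d-z\|\le2\rho$. Moreover:

1. $\|F(z\oplus d)-F(z)-A(z)d\|_\infty\le\bar L\rho^2$.
2. Every row of $A(z\oplus d)-A(z)$ has norm at most $\bar L\rho$.
3. For every $\omega$ there is $\nu$ with $A(z)^\top\omega=DF(z)^\top\omega+Dh(z)^\top\nu$.

> **Algorithm 1 (Sparse-step tree).**
>
> Set $r=\epsilon/(16\bar L)$, $\rho=2r$, $\gamma=\epsilon r/(2G^2)$, $K=\lceil4G^2/\epsilon^2\rceil$ and $T=\lfloor64\bar L\Delta/\epsilon^2\rfloor$.
>
> 1. The root is $z_0$.
> 2. At each node $z$ of depth less than $T$, form $d=-\gamma A(z)^\top m$ for every $m\in\mathbb Z_{\ge0}^S$ with $\|m\|_1\le K$. If $\|d\|\le\rho$, add the child $z\oplus d$.
> 3. Return all nodes.

Algorithm 1 describes each direction from scratch. The second algorithm describes only its change from an earlier direction. Its parameters are
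$$\eta=\min\Big\{\frac{\tau}{3\ln S},\frac{G\epsilon}{\bar L}\Big\},\qquad\rho=\frac{\epsilon\eta}{160G^2},\qquad\zeta=\frac{\epsilon}{32(2\ell+1)},$$
where $2^\ell$ is the least power of two exceeding $640G^2/\epsilon^2$.

A *block* is a nonempty string of letters from $\{0,\pm e_1,\dots,\pm e_S\}\subset\mathbb R^S$. For a block $\mathsf b$ with $k$ letters summing to $m$, a matrix $M$ with $S$ rows, and a number $\Gamma>0$, define
$$\operatorname{dec}(\mathsf b;M,\Gamma)=\frac{\zeta}{\Gamma\sqrt k}M^\top m.$$
For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero.

> **Algorithm 2 (Multiscale enumeration).**
>
> A *word* is a sequence of blocks, with one extra letter that separates blocks and another that starts a new epoch. Decode it from the initial point as follows. Each epoch relabels the current point as $z_0$ and restarts at $t=0$. Write $A_t=A(z_t)$.
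>
> 1. At $t=0$, read one block and set $\hat g_0=\operatorname{dec}(\mathsf b;A_0,G)$.
> 2. At $t\ge1$, read two blocks and set
> $$\hat g_t=\hat g_{t^-}+\operatorname{dec}(\mathsf b;A_t,G)+\operatorname{dec}\big(\mathsf b';A_t-A_{t^-},\bar L\rho(t-t^-)\big).$$
> 3. Move to $z_{t+1}=z_t\oplus(-\rho\hat g_t/\|\hat g_t\|)$.
>
> Return the endpoints of all words of length at most $C\ell^3G^2\Delta/(\epsilon^2\eta)$, where $C$ is an absolute constant. Skip words that are malformed or produce $\hat g_t=0$.

Neither algorithm takes a preference as input.

### 4.2 Theoretical Complexity Analysis

**Theorem 1 (Polynomial covers).** Let Assumptions 1 and 2 hold and let $\tau\ge\epsilon^2/\bar L$. Algorithm 1 returns an $(\epsilon,\tau)$-cover for all scalarizations, of size at most
$$2(S+1)^{320\,\bar LG^2\Delta/\epsilon^4}.$$
Given $\varphi$, a stationary node $z$ with $\varphi(F(z))\le\varphi(F(z_0))$ can be located from the stored values of $F$, with no further oracle calls.

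**Theorem 2 (Sharper covers for WC preferences).** Let Assumptions 1 and 2 hold and let $\epsilon^2/\bar L\le\tau\le\Delta$.

(a) Algorithm 2 returns an $(\epsilon,\tau)$-cover for all WC scalarizations, of size $S^{O(D)}$, where
$$D=\Big(\frac{G^2\Delta\log S}{\epsilon^2\tau}+\frac{\bar LG\Delta}{\epsilon^3}\Big)\log^3\frac{2G}{\epsilon}.$$

(b) A grid of preferences gives such a cover of size $(2G\Delta/(\epsilon\tau))^{O(S)}$.

In both theorems, the number of oracle calls is at most the size bound times a factor polynomial in $1/\epsilon$ and the problem constants. That factor does not depend on $S$ or on the dimension.

**Theorem 3 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $\epsilon^2\le\tau\le c$ and $S\ge C$, and put
$$m=\min\Big\{S,\ \frac1{\epsilon^2\tau\log(1/\tau)}\Big\}.$$
There is a family of unconstrained instances with $S$ positive tasks, satisfying Assumption 1 with $G=L=\Delta=1$, and a set of
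$$Q\ge(4S/m)^{cm}$$
preferences $\lambda\in\{0,1\}^S$ with $b=0$, such that both statements below hold.

(a) On every instance, no point is $(\epsilon,\tau)$-stationary for two of these preferences. Hence every cover has at least $Q$ points.

(b) Suppose a randomized algorithm makes at most $Q/10$ oracle calls and then outputs an arbitrary map from preferences to points. On some instance, the expected fraction of these preferences that it maps to $(\epsilon,\tau)$-stationary points is at most $1/5$.

Adding a scalar variable $y$ and the constraint $y=0$ turns these instances into ECMO problems with $\sigma=1$. Combining the three theorems gives the following.

**Corollary 1 (Complexity of the whole front).** Fix $G=L=L_h=\sigma=\Delta=1$, with $\epsilon$ small and $S\ge C$. Let $\mathcal N$ denote either the worst-case size of a smallest WC cover, or the worst-case number of oracle calls needed to compute a WC cover.

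- For $\tau=\epsilon^2$ and $S\ge\epsilon^{-8}$,
$$S^{\Omega(\epsilon^{-4}/\log(1/\epsilon))}\le\mathcal N\le S^{O(\epsilon^{-4})}.$$
- For all $\epsilon^2\le\tau\le\epsilon$,
$$\log\mathcal N=\widetilde\Theta\big(\min\{S,\ \epsilon^{-2}\tau^{-1}\}\big),$$
where $\widetilde\Theta$ hides powers of $\log S$ and $\log(1/\epsilon)$.

**Remark 1.** The cost grows exponentially in $S$ until $S$ reaches about $\epsilon^{-2}\tau^{-1}$, and the exponential growth then stops. Below this threshold, a preference grid is optimal up to logarithmic factors in the exponent. Far above it, the algorithms of Section 4.1 are exponentially cheaper than a grid.

**Remark 2.** Theorem 3(b) places no restriction on how the output map is represented. A hypernetwork or an interpolation scheme therefore cannot improve on the exponents in Corollary 1 in the worst case, beyond logarithmic factors.

## 5 Returning to MTBL Problems

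Let $g(x,\cdot)$ be convex with a minimizer for each $x$, and let $h=\nabla_yg$. The proofs of Theorems 1 and 2 need only $z_0\in\mathcal Z$ instead of exact feasibility. Gradient descent on one smooth convex lower-level problem supplies such a point.

**Corollary 2 (MTBL).**

(a) Under Assumptions 1 and 2, Theorems 1 and 2 hold for MTBL. Theorem 3 holds already for $g(x,y)=y^2/2$.

(b) Drop Assumption 2. Suppose that $\|Dh\|\le M$ and that Assumption 1 holds with $\|h(z_0)\|\le\epsilon$ in place of $h(z_0)=0$. For fixed problem constants and small $\epsilon$, a $(3\epsilon,\epsilon^2)$-cover for all scalarizations can be computed with $S^{O(\epsilon^{-8})}$ points and oracle calls.

*Proof.* Part (a) is the equivalence between MTBL and ECMO.

For (b), add the task
$$f_{S+1}(z)=\frac\Delta\epsilon\sqrt{\epsilon^2+\|h(z)\|^2}.$$
It is $O(\epsilon^{-1})$-Lipschitz, has an $O(\epsilon^{-2})$-Lipschitz gradient, and has initial gap at most $\Delta$. Apply Theorem 1 to the $S+1$ tasks without constraints, with $\tau=\epsilon^2/2$. The exponent is $O(\epsilon^{-8})$.

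Given $\varphi$, take the node $z$ supplied for the scalarization $(a,a_{S+1})\mapsto(\varphi(a)+a_{S+1})/2$. Its value is no larger than at $z_0$. By (2), $f_{S+1}(z)\le(1+\sqrt2)\Delta$, so $\|h(z)\|\le3\epsilon$.

The subgradient certifying stationarity has the form $(\omega/2,1/2)$ with $\omega\in\partial_{\epsilon^2}\varphi(F(z))$. Also $\nabla f_{S+1}(z)=Dh(z)^\top\nu$ for some $\nu$. Hence $\|DF(z)^\top\omega+Dh(z)^\top\nu\|\le2\epsilon$. ∎

## 6 Concluding Remarks

At fixed accuracy, all preferences over $S$ smooth nonconvex tasks can be served by polynomially many stationary points. For $\epsilon$-KKT points we determined the degree up to one logarithm. The degree is large, so the algorithms are complexity results rather than practical methods, and Theorem 3 shows that this is unavoidable in the worst case.

Three questions remain open:

- whether the factor $\log S$ in $D$ is necessary;
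- whether the $\epsilon^{-3}$ term is necessary when $\tau\gg\epsilon$;
- what the exact degree is without a constraint qualification.

# Appendix

## A Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

The condition $\rho\le G/\bar L$ gives $\rho\le\sigma/(4L_h)$. Since $Dh(z)P(z)=0$,
$$\|h(z+P(z)d)\|\le\tfrac32L_h\rho^2\le\sigma^2/L_h.$$
At a point with $\|h\|\le\sigma^2/L_h$, a Newton step has length at most $\|h\|/\sigma$. The new residual is at most $L_h\|h\|^2/(2\sigma^2)\le\|h\|/2$. This proves the bound on oracle calls. It also shows that the Newton steps have total length at most $3L_h\rho^2/\sigma\le\rho$, so $\|z\oplus d-z\|\le2\rho$.

The error in item 1 is at most $L\rho^2/2+3GL_h\rho^2/\sigma\le\bar L\rho^2$.

For item 2, write $z'=z\oplus d$, $P=P(z)$ and $P'=P(z')$. These projectors have equal rank, so
$$\|P-P'\|=\|(I-P)P'\|=\|Dh(z)^+(Dh(z)-Dh(z'))P'\|\le2L_h\rho/\sigma.$$
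Each row therefore changes by at most $2L\rho+2GL_h\rho/\sigma\le\bar L\rho$.

Item 3 holds because the range of $I-P$ is the range of $Dh(z)^\top$. ∎

### A.2 Proof of Theorem 1

Fix $\varphi$ and a point $z\in\mathcal Z$ that is not $(\epsilon,\tau)$-stationary. Write $a=F(z)$, $A=A(z)$ and $\psi(d)=\varphi(a+Ad)$.

**Step A: A good step exists.** The domain of the conjugate $\varphi^*$ lies in the compact set $\{\omega\ge0:\|\omega\|_1\le1\}$. The minimax theorem gives
$$\min_{\|u\|\le r}\psi(u)=\max_\omega\big\{\langle\omega,a\rangle-\varphi^*(\omega)-r\|A^\top\omega\|\big\}.$$
If $\omega\notin\partial_\tau\varphi(a)$, the expression in braces is less than $\varphi(a)-\tau$. Otherwise Lemma 1(3) gives $\|A^\top\omega\|>\epsilon$, and the expression is less than $\varphi(a)-\epsilon r$. Since $\tau\ge\epsilon r$, some $u$ with $\|u\|\le r$ satisfies $\psi(u)\le\psi(0)-\epsilon r$.

**Step B: A sparse step is nearly as good.** Put $\delta=\epsilon r/2$, so that $\gamma=\delta/G^2$, and start from $d=0$. If $\psi(d)>\psi(u)+\delta$, then any $\omega\in\partial\varphi(a+Ad)$ satisfies $\langle\omega,A(d-u)\rangle>\delta$. Hence some row $A_s$ has $\langle A_s,d-u\rangle>\delta$.

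Replacing $d$ by $d-\gamma A_s$ reduces $\|d-u\|^2$ by at least $2\gamma\delta-\gamma^2G^2=\delta^2/G^2$. The process therefore stops after at most $G^2r^2/\delta^2\le K$ replacements. At that point $\|d\|\le2r=\rho$ and $\psi(d)\le\psi(0)-\epsilon r/2$.

This $d$ is one of the steps formed by Algorithm 1. By Lemma 1(1),
$$\varphi(F(z\oplus d))\le\varphi(F(z))-\frac{\epsilon r}2+4\bar Lr^2=\varphi(F(z))-\frac{\epsilon^2}{64\bar L}.\tag{3}$$

**Step C: Counting.** Start at the root and move to a child satisfying (3) whenever there is one. If the walk stops before depth $T$, its last node is stationary by Steps A and B. If it reaches depth $T$, that node is stationary too, because one more decrease (3) would contradict (2).

Each node has at most $(S+1)^K$ children, and $KT\le320\bar LG^2\Delta/\epsilon^4$. ∎

## B Proof of Theorem 2

**Lemma 2 (Maurey).** Suppose the rows of $M$ have norm at most $\Gamma$. For every $y\in\mathbb R^S$ there is a block $\mathsf b$ of length at most $1+\Gamma^2\|y\|_1^2/\zeta^2$ with $\|\operatorname{dec}(\mathsf b;M,\Gamma)-M^\top y\|\le\zeta$.

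*Proof.* Let $k=\max\{1,\lceil\Gamma^2\|y\|_1^2/\zeta^2\rceil\}$ and $Y=\zeta\sqrt k/\Gamma\ge\|y\|_1$. Draw $k$ independent letters, each equal to $\operatorname{sign}(y_s)e_s$ with probability $|y_s|/Y$ and to $0$ otherwise. The decoded vector $(Y/k)M^\top m$ has mean $M^\top y$ and mean squared error at most $Y^2\Gamma^2/k=\zeta^2$. ∎

### B.1 Proof of Part (a)

Fix $(\lambda,b)$ and write $a_s(z)=\lambda_sf_s(z)-b_s$. We build a word step by step and stop as soon as the current point is $(\epsilon,\tau)$-stationary. It suffices to bound the length of this word. Note that $\bar L\rho\le\epsilon/160$, so Lemma 1 applies.

**Step A: The potential.** Let $\Phi(z)=\eta\ln\sum_se^{a_s(z)/\eta}$. In an epoch with iterates $z_0,z_1,\dots$, put
$$w_{t,s}=\exp\big((a_s(z_t)-\Phi(z_0))/\eta\big),$$
so that $\|w_0\|_1=1$. We end the epoch at the first $t$ with $\|w_t\|_1<1/2$.

For positive vectors, define
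$$\mathcal T(w,w')=\sum_s\frac{(w_s-w_s')^2}{w_s+w_s'},\qquad V_t(w)=\|w\|_1+\frac1{6\ell}\sum_{j=0}^{\ell-1}\mathcal T(w,w_{t(j)}),$$
where $t(j)=2^j\lfloor t/2^j\rfloor$. We call $w_{t(j)}$ the *anchor* at level $j$. The derivative of $V_t$ with respect to $\ln w_s$ is
$$\Pi_{t,s}(w_s)=w_s+\frac{w_s}{6\ell}\sum_{j=0}^{\ell-1}\Big(1-\frac{4w_{t(j),s}^2}{(w_s+w_{t(j),s})^2}\Big).\tag{4}$$
For $u,v>0$, the function $u\mapsto u(1-4v^2/(u+v)^2)$ has derivative $1-4v^2(v-u)/(u+v)^3$, whose absolute value is at most $5$. Therefore
$$\tfrac12w_s\le\Pi_{t,s}(w_s)\le\tfrac76w_s,\qquad|\Pi_{t,s}'|\le2.\tag{5}$$

Put $\pi_t=\Pi_t(w_t)$, $\omega_t=\lambda\odot\pi_t$ and $g_t=A_t^\top\omega_t$. Under the softmax distribution $w_t/\|w_t\|_1$, the mean gap is at most $\eta\ln S$. By (5), $\pi_t/\|\pi_t\|_1$ is entrywise at most $7/3$ times that distribution, so it satisfies (1).

Whenever a step is taken, $z_t$ is not stationary and $\|\pi_t\|_1\ge1/4$. Hence
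$$\|g_t\|>\epsilon/4.\tag{6}$$

**Step B: Descent.** Use Lemma 2 to encode $g_0$ and, for $t\ge1$, the two terms of
$$g_t-g_{t^-}=A_t^\top(\omega_t-\omega_{t^-})+(A_t-A_{t^-})^\top\omega_{t^-}.\tag{7}$$
The row bounds used in Algorithm 2 are valid by Lemma 1(2). An integer $t<2^\ell$ has at most $\ell$ nonzero binary digits, so for such $t$,
$$\|\hat g_t-g_t\|\le(2\ell+1)\zeta=\epsilon/32.$$

Suppose inductively that $t<2^\ell$ and $V_t(w_t)\le1$. Let $\delta=\ln w_{t+1}-\ln w_t$. Lemma 1 gives $\|\delta\|_\infty\le2G\rho/\eta\le1/2$. By (5), the second derivative of $V_t$ in $\ln w_s$ is at most $2w_s$, and $V_t$ is separable. Taylor's theorem, Lemma 1(1) and (6) now give
$$\begin{aligned}V_t(w_{t+1})-V_t(w_t)&\le\langle\pi_t,\delta\rangle+2\|\delta\|_\infty^2\\&\le-\frac\rho\eta\Big(\frac\epsilon4-\frac\epsilon{16}-2\bar L\rho-\frac{8G^2\rho}\eta\Big)\le-\frac{\epsilon^2}{1280G^2}.\end{aligned}\tag{8}$$
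Updating the anchors lowers the potential further:
$$V_{t+1}(w_{t+1})=V_t(w_{t+1})-\frac1{6\ell}\sum_{j<\ell,\ 2^j\mid t+1}\mathcal T(w_{t+1},w_{t+1-2^j}).\tag{9}$$
We have $V_0(w_0)=1$ and $V_t(w_t)\ge\|w_t\|_1$. So steps are taken only at times $t\le640G^2/\epsilon^2<2^\ell$, which closes the induction.

**Step C: The multipliers move little on every scale.** All sums below run over the times $t\ge1$ at which a step is taken. Each pair $(t^-,t)$ occurs in (9), so summing (8) and (9) gives
$$\sum_t\mathcal T(w_t,w_{t^-})\le6\ell.$$
Since $\|w_t\|_1\le1$ throughout, Cauchy–Schwarz gives $\|w_t-w_{t^-}\|_1^2\le2\mathcal T(w_t,w_{t^-})$.

Let $t-t^-=2^i$. At levels $j>i$, the times $t$ and $t^-$ have the same anchor. At levels $j\le i$, each of the two times is its own anchor, so those terms of (4) vanish. Thus $\pi_t$ and $\pi_{t^-}$ are the values at $w_t$ and $w_{t^-}$ of a single coordinatewise 2-Lipschitz map. It follows that
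$$\sum_t\|\omega_t-\omega_{t^-}\|_1^2\le48\ell.\tag{10}$$

**Step D: Length of the word.** We have
$$\sum_{1\le t<2^\ell}(t-t^-)^2\le4^\ell,\qquad\bar L\rho\,2^\ell\le8\bar L\eta/\epsilon\le8G.$$
By Lemma 2, (7) and (10), the number of letters in one epoch, including separators, is
$$O\Big(2^\ell+\frac{G^2\ell+(\bar L\rho2^\ell)^2}{\zeta^2}\Big)=O\Big(\frac{\ell^3G^2}{\epsilon^2}\Big).$$

A completed epoch lowers $\Phi$ by at least $\eta\ln2$. By (2), the total decrease is at most $\Delta+\eta\ln S\le2\Delta$. So there are $O(\Delta/\eta)$ epochs, and the word is among those enumerated by Algorithm 2. The alphabet has $2S+3$ letters and $1/\eta\le3\ln S/\tau+\bar L/(G\epsilon)$, which gives the stated size. ∎

### B.2 Proof of Part (b)

For one scalarization, the proof of Theorem 1 constructs a path to an $(\epsilon/2,\tau/2)$-stationary point using only oracle calls along that path. The path stays within distance $R=32\Delta/\epsilon$ of $z_0$.

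After changing $b$ and subtracting a constant, write the WC objective as
$$\max_s\{\lambda_s(f_s-f_s(z_0))-b_s\},\qquad\min_sb_s=0.$$
Tasks with $b_s>2GR$ never attain the maximum within distance $R$ of $z_0$, so discard them. Round each remaining $\lambda_s$ down to a multiple of $\tau/(8GR)$, and each remaining $b_s$ down to a multiple of $\tau/8$.

Within distance $R$, rounding changes each gap by at most $\tau/2$ and each weighted gradient by at most $\epsilon/2$. So the point computed for the rounded preference is $(\epsilon,\tau)$-stationary for the original one. There are $(2G\Delta/(\epsilon\tau))^{O(S)}$ rounded preferences. ∎

## C Proof of Theorem 3

The instance has $N$ stages, and a preference selects $k$ of the $n$ tasks at each stage. We show that every stationary point determines all $N$ selections. We work at unit scale and rescale in Step E. Notation is local to this appendix, and $\partial_v$ denotes a directional derivative.

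**Step A: One stage.** There is a family $\mathcal C$ of $k$-subsets of $[n]$ with pairwise intersections of size at most $k/4$ and
$$|\mathcal C|\ge(n/(16k))^{k/4}.\tag{11}$$
Indeed, a random $k$-subset meets a given one in more than $k/4$ elements with probability at most $2^k(k/n)^{k/4}$, so a greedy choice works.

For $B\in\mathcal C$ and $x\in\mathbb R^n$, define
$$a_B=\frac{\mathbf 1_B}{\sqrt k},\qquad R=\sqrt{1+\|x\|^2},\qquad p_B(x)=\langle a_B,x\rangle-0.96R.$$
Each $p_B$ is concave, $1.96$-Lipschitz and at most $0.04R$. The sets $\{p_B\ge0\}$ are pairwise disjoint, because $\|a_A+a_B\|\le\sqrt{2.5}<1.92$ for $A\ne B$.

Let $H=\sqrt N$ and $\kappa=10^{-3}$. Define $\beta(t)=\int_0^{\max(t,0)}\min(s,H)\,ds$, and note that $\beta(t)\ge t\beta'(t)/2$. For $j\in[n]$, put
$$u_j(x)=-\sqrt k\,x_j+w_j(x),\qquad w_j(x)=0.96R+\kappa\Big[\beta(R/50)-\sum_{B\in\mathcal C:\,j\in B}\beta(p_B(x))\Big].$$
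At most one term of the sum is nonzero at any point. The bracket therefore has gradient norm at most $\min\{0.08R,2H\}$, and
$$|w_j|\le R^2,\qquad\|\nabla w_j\|\le R.$$
Since $\|\nabla^2R\|\le1/R$, the gradient of $u_j$ is $O(1)$-Lipschitz. Its norm is $O(\sqrt k+\sqrt N)$.

**Lemma 3.** Fix $A\in\mathcal C$ and $x\in\mathbb R^n$. Put $\mu=\max_{j\in A}u_j(x)$ and $\delta_j=\mu-u_j(x)$.

(i) There is $v$ with $\|v\|\le2$ such that, for an absolute constant $c_0>0$,
$$\partial_vu_j(x)\le-c_0\min\{\sqrt{1+|\mu|},\,H\}+\delta_j\qquad\text{for all }j\in A.$$

(ii) If $\mu\le-5$, then $p_A(x)\ge4$.

*Proof.* Write $\tilde u_j=u_j-\kappa\beta(R/50)$. Suppose first that $p_B(x)>0$ for some $B\ne A$. The part of $x$ orthogonal to $a_B$ then has norm at most $0.28R$. Since $|A\setminus B|\ge3k/4$, the mean of $\sqrt k\,x_j$ over $A\setminus B$ is at most $\sqrt{4/3}\cdot0.28R\le0.33R$. Hence
$$\max_{j\in A}\tilde u_j(x)\ge0.63R.\tag{12}$$
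In particular $\mu>0$. If there is no such $B$, averaging over $A$ gives $\mu\ge-p_A-\kappa\beta(p_A)$. These two facts prove (ii).

For (i) we distinguish five cases.

*Case 1: $\mu\ge4R^2$.* Take $v=-x/R$. Since $\langle\nabla u_j,x\rangle\ge u_j-2R^2$,
$$\partial_vu_j\le-\mu/(2R)+\delta_j\le-\sqrt\mu+\delta_j.$$

Averaging over $A$ always gives $\mu\ge-2R^2$. So in the remaining cases $\sqrt{1+|\mu|}\le3R$, and it suffices to obtain slope $-c\min\{R,H\}+\delta_j$. We use $\beta'(R/50)\ge\min\{R,H\}/50$.

*Case 2: $R\le100$.* Take $v=a_A$. Then $\partial_vu_j\le-1+0.96+0.008<-0.03$.

*Case 3: $R>100$ and $p_A\ge R/50$.* Take $v=a_A$. Then $\partial_vp_A\ge0.04$ and $\beta'(p_A)\ge\beta'(R/50)$, so
$$\partial_vu_j\le-0.04-0.02\,\kappa\beta'(R/50).$$

*Case 4: $R>100$, $p_A<R/50$, and $p_B\le0$ for all $B\ne A$.* Take $v=a_A-x/R$, and put $\theta=\langle a_A,x\rangle/R<0.98$. All $w_j(x)$ with $j\in A$ are equal, so $\sqrt k\,x_j\le\langle a_A,x\rangle+\delta_j$. Therefore
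$$\partial_v(-\sqrt k\,x_j)\le-1+\theta+\delta_j\le\delta_j.$$
Also $\partial_vR=\theta-1+R^{-2}\le-0.01$ and $\partial_vp_A=1-\theta-0.96\,\partial_vR\ge0$. Thus
$$\partial_vu_j\le\delta_j-0.01\big(0.96+\kappa\beta'(R/50)/50\big).$$

*Case 5: $R>100$ and $p_B>0$ for some $B\ne A$.* Take $v=0.51a_B-x/R$. Put $q_j=\kappa\beta'(p_B)$ if $j\in B$, and $q_j=0$ otherwise. We have
$$\partial_{x/R}R=1-R^{-2},\qquad\partial_{x/R}\,p_B=p_B/R+0.96R^{-2}.$$
Using $\beta(p_B)\ge p_B\beta'(p_B)/2$ and $p_B\le0.04R$, we get
$$\partial_{x/R}\tilde u_j\ge\tilde u_j/R-10^{-4}-0.0201\,q_j,\qquad\partial_{a_B}\tilde u_j\le0.96-0.04\,q_j.$$
Together with (12), these give $\partial_v\tilde u_j\le-0.14+\delta_j$. Since $\partial_vR\le-0.48$,
$$\partial_vu_j\le-0.14-0.48\,\kappa\beta'(R/50)/50+\delta_j.\qquad∎$$

**Step B: The full instance.** The variables are $\mathbf x=(x^1,\dots,x^N)\in(\mathbb R^n)^N$ and $t\in\mathbb R$. For $\mathbf A=(A_1,\dots,A_N)\in\mathcal C^N$, define
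$$\mathcal R_{\mathbf A}=\{\mathbf x:p_{A_i}(x^i)\ge4\text{ for all }i\}.$$
These sets are nonempty, closed and convex. Distinct ones are at distance at least $4/1.96>2$.

Choose phases $\vartheta_{\mathbf A}\in[0,2\pi)$, which index the family of instances. Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, and set
$$\vartheta(\mathbf x)=\sum_{\mathbf A}\vartheta_{\mathbf A}\,\chi\big(\operatorname{dist}(\mathbf x,\mathcal R_{\mathbf A})^2\big).$$
The summands have disjoint supports, and the squared distance to a closed convex set has a 2-Lipschitz gradient. So $\vartheta$ and $\nabla\vartheta$ are $O(1)$-Lipschitz.

With $\Theta=8+2\ln N$, define the *stage tasks* and the *final task* by
$$\phi_{i,j}=u_j(x^i)-i\Theta,\qquad\phi_0=-(N+1)\Theta+\sin(t+\vartheta(\mathbf x)).$$
To make the tasks positive, fix $W\ge(N+2)\Theta$. Let $\Gamma$ be the convex function that equals $1$ on $(-\infty,-2W]$ and has derivative $\min\{1,(u+2W)/W\}$ for $u\ge-2W$. The actual tasks are $\Gamma\circ\phi_s$.

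The preference attached to $\mathbf A$ gives weight $1$ to task $0$ and to the tasks $(i,j)$ with $j\in A_i$. All other weights are $0$.

**Step C: Stationary points determine the preference.** We claim that, for a small absolute constant $\epsilon_0$, every $(\epsilon_0,\epsilon_0)$-stationary point for $\mathbf A$ satisfies
$$\mathbf x\in\mathcal R_{\mathbf A},\qquad|\cos(t+\vartheta_{\mathbf A})|\le0.1.\tag{13}$$

Let $\pi$ be the multiplier in (1), and let $\Lambda$ be the largest $\phi_s$ among the selected tasks. Then $\Lambda\ge\phi_0\ge-W+1$. Call a selected task *near* if $\phi_s>\Lambda-1$. Near tasks have $\Gamma'(\phi_s)=1$. Every other task, selected or not, has gap at least $1$. By (1), those tasks carry total weight at most $\epsilon_0$.

Let $I$ be the set of stages that contain a near task. For $i\in I$, let $\mu_i$ and $v_i$ be given by Lemma 3 for $(A_i,x^i)$, and put $d_i=\min\{\sqrt{1+|\mu_i|},H\}\ge1$. Since $\mu_i\in(\Lambda+i\Theta-1,\Lambda+i\Theta]$, the numbers $\mu_i$ are $(\Theta-1)$-separated. Hence
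$$\sum_{i\in I}d_i^{-2}\le2\Big(1+\frac{1+\ln N}{\Theta-1}\Big)+\frac N{H^2}\le4.$$
Let $\mathbf v$ have block $v_i/d_i$ for each $i\in I$ and be zero in all other coordinates. Then $\|\mathbf v\|\le4$.

For a selected task $s$ in a stage of $I$, Lemma 3 and the convexity of $\Gamma$ give
$$\partial_{\mathbf v}(\Gamma\circ\phi_s)\le\Gamma'(\phi_s)(-c_0+\Lambda-\phi_s)\le-c_0\Gamma'(\phi_s)+\mathrm{gap}_s.$$
The other stage tasks contribute nothing to the weighted derivative along $\mathbf v$. Let $\pi_{\rm near}$ be the total weight of the near stage tasks. Testing stationarity along $\mathbf v$ gives
$$c_0\,\pi_{\rm near}\le5\epsilon_0+\pi_0|\partial_{\mathbf v}\phi_0|.\tag{14}$$

Suppose task $0$ is not near. Then $\pi_0\le\epsilon_0$ and $\pi_{\rm near}\ge1-\epsilon_0$. Since $|\partial_{\mathbf v}\phi_0|=O(1)$, this contradicts (14) for small $\epsilon_0$.

So task $0$ is near, and $\Lambda\le-(N+1)\Theta+2$. Every stage then has $\max_{j\in A_i}u_j(x^i)\le2-\Theta\le-5$. Lemma 3(ii) gives $\mathbf x\in\mathcal R_{\mathbf A}$.

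The function $\vartheta$ is locally constant at such a point, so $\partial_{\mathbf v}\phi_0=0$. By (14),
$$\pi_0\ge1-\epsilon_0-5\epsilon_0/c_0\ge1/2.$$
Only task $0$ depends on $t$, so $|\cos(t+\vartheta_{\mathbf A})|\le2\epsilon_0\le0.1$. This proves (13).

**Step D: The two lower bounds.** Let $Q=|\mathcal C|^N$. The sets $\mathcal R_{\mathbf A}$ are disjoint, so (13) proves (a).

For (b), draw the phases independently and uniformly. The answer to an oracle call depends on at most one phase, and the query point determines which one. Reveal that phase to the algorithm. After $Q/10$ calls, the unrevealed phases are still independent and uniform given everything the algorithm has seen.

For each unrevealed phase, the returned point satisfies (13) with probability at most $(2/\pi)\arcsin(0.1)<1/10$. The expected fraction of preferences served is therefore at most $1/10+1/10$. Some fixed choice of phases attains this bound.

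**Step E: Scaling and counting.** Put $\alpha=\epsilon/\epsilon_0$, $\upsilon=C_1\tau$ and $W=1/(3\upsilon)$, where $C_1\ge1/\epsilon_0$ is a large absolute constant. Define
$$f_s(z)=\upsilon\,\Gamma\big(\phi_s(\alpha z/\upsilon)\big),\qquad z_0=0.$$
An $(\epsilon,\tau)$-stationary point of this instance rescales to an $(\epsilon_0,\epsilon_0)$-stationary point of the instance in Step B.

For a small absolute constant $c_1$, require
$$k\le c_1\epsilon^{-2},\qquad N\le\frac{c_1}{\tau\log(1/\tau)}.\tag{15}$$
For small $\tau$ this gives $(N+2)\Theta\le W$. The three quantities in Assumption 1 are bounded as follows.

- The initial gaps are at most $\upsilon(2W+1)\le1$.
- The gradients have norm $O(\alpha\sqrt k+\alpha/\sqrt\upsilon)$.
- The gradients have Lipschitz constant $O\big((\alpha^2/\upsilon)(1+(k+N)/W)\big)=O(\alpha^2/\upsilon+\alpha^2k)$.

Since $\tau\ge\epsilon^2$, we have $\alpha^2/\upsilon\le1/(C_1\epsilon_0^2)$. Choosing $C_1$ large and then $c_1$ small makes the last two bounds at most $1$.

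Finally, take $k$ as large as possible subject to (15) and $k\le m/128$. Then take $N$ as large as possible subject to (15) and $kN\le m/128$. For small $\tau$ and large $S$, both are positive and $kN=\Omega(m)$.

Let $n=\lfloor(S-1)/N\rfloor\ge S/(2N)$, and add positive constant tasks to reach exactly $S$ tasks. By (11),
$$Q\ge\Big(\frac S{32kN}\Big)^{kN/4}\ge(4S/m)^{cm}.\qquad∎$$
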